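# Towards Understanding How Many Classes Survive GD with Hard and Conjugate Pseudo-labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on its own predictions at test time can stop predicting some of its classes. Wang and Wibisono (2023) compare gradient descent (GD) with hard and conjugate pseudo-labels on two Gaussian classes. We ask how many classes their square-loss updates can keep. With conjugate labels the answer is typically two. With hard labels we find a finite capacity. If the class means lie within Mahalanobis distance $\rho$ of their center and the dimension is at least $\rho$, then every local minimizer of the population loss predicts at most $\exp((1+o(1))\rho^2/2)$ classes, however many outputs the model has. The exponent is sharp, and Bayes classifiers attain it. Under isotropic noise in high dimension, GD obeys the bound from almost every initialization. On pure noise the loss is the objective of the Gaussian propeller problem, whose global optimum was recently determined. We show that all its local optima have a universally bounded number of cells.

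## 1 Introduction

In test-time adaptation, a model is updated on unlabeled samples from a new domain, usually by treating its own predictions as labels (Wang et al., 2021; Goyal et al., 2022). Long runs often end with a model that predicts only a few classes (Press et al., 2023). Hoang et al. (2024) and Kang and Guo (2026) analyze how pseudo-label errors and prediction bias feed this collapse.

Convergence guarantees for self-training on Gaussian mixtures mostly concern two classes (Chen et al., 2020; Oymak and Gulcu, 2020; Frei et al., 2022). In that setting, Wang and Wibisono (2023) use square loss to separate two kinds of pseudo-labels. Conjugate labels find the optimal direction exponentially fast, while hard labels can fail on noiseless data. Both updates make sense with $K$ outputs (Algorithm 1), and this raises a question that two classes cannot reveal: *how many classes can each update keep?* To our knowledge, it has not been studied.

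Conjugate labels turn out to run a power iteration, which typically leaves two classes. For hard labels, let $N(\rho)$ be the largest number of classes that a local minimizer can predict at signal-to-noise ratio $\rho$. Our main result (Propositions 2 and 3) is

$$\Big|\sqrt{2\log N(\rho)}-\rho\Big|\le C\sqrt{\log(2+\rho)},\tag{1}$$

where $C$ is an absolute constant. The upper bound allows any common covariance, any class proportions and any number of mixture components. It counts every predicted class, however rare. Proposition 4 transfers it to the limit of GD, and Proposition 5 treats pure noise.

The quantity $e^{\rho^2/2}$ is also the classical threshold for the number of signals of energy $\rho^2$ that can be told apart in unit Gaussian noise (Gallager, 1968). That threshold limits accuracy, and it places no limit on how many labels an unsupervised method uses. For example, $K$-means uses all $K$ centers on a single Gaussian. By (1), the number of labels that hard-label self-training can sustain has the same exponent as the number of distinguishable signals.

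> **Algorithm 1: Population GD with pseudo-labels**
> 1. **Init:** a source model $W_1\in\mathbb R^{K\times d}$ and a step size $\eta>0$.
> 2. **For** $t=1,2,\dots$, set $W_{t+1}=W_t-\eta\,\mathbb E_x[\nabla_W\ell^{\rm self}(W_t;x)]$.

## 2 Preliminaries

A linear model $W$ has rows $w_1,\dots,w_K\in\mathbb R^d$, where $d\ge2$. We write

$$X_i=w_i^\top x,\qquad M=\max_iX_i,\qquad \sigma_i=\|w_i\|.$$

The model predicts the class with the largest score, breaking ties by the lowest index. The cone on which it predicts $i$ is denoted $A_i$.

**Hard labels:** The label $y^{\rm hard}_W(x)$ is the one-hot vector of the predicted class. Square loss gives $\ell^{\rm hard}(W;x)=\frac12\|y_W^{\rm hard}(x)-Wx\|^2$.

**Conjugate labels (Goyal et al., 2022):** For square loss the label is $Wx$, and the self-training loss is $\ell^{\rm conj}(W;x)=-\frac12\|Wx\|^2$.

**Notation:** The standard normal density and distribution function are $\phi$ and $\Phi$, and $R=\phi/\Phi$. We abbreviate $\int f\,d\nu$ to $\nu[f]$. We often use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave.

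## 3 Theoretical framework: multi-class Gaussian model

Test samples are $x=\mu+\Sigma^{1/2}\xi$, where $\Sigma\succ0$, $\xi\sim\mathcal N(0,I_d)$, and the class mean $\mu$ is a random vector independent of $\xi$. We assume

$$\mathbb E\mu=0,\qquad \mu^\top\Sigma^{-1}\mu\le\rho^2\quad\text{almost surely}.$$

The substitution $W\mapsto W\Sigma^{1/2}$ preserves local minimizers and predictions, so we take $\Sigma=I$ from now on. This is a restriction only in statements about GD trajectories. The matrix $S=\mathbb E[xx^\top]$ then satisfies $I\preceq S\preceq(1+\rho^2)I$ and $\operatorname{tr}S\le d+\rho^2$. A subscript $\mu$, as in $\mathbb P_\mu$, refers to the single Gaussian $\mathcal N(\mu,I)$, for any fixed $\mu\in\mathbb R^d$.

The population loss under hard labels is

$$L(W)=\frac12+\frac12\sum_iw_i^\top Sw_i-F(W),\qquad F(W)=\mathbb EM.\tag{2}$$

We use the same letters $L,F$ for any number of rows.

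> Let $n(W)$ be the number of classes that $W$ predicts with positive probability. It equals the number of vertices of the convex hull of the rows. The **capacity** $N(\rho)$ is the supremum of $n(W)$ over all $K$, all $d\ge\max\{2,\rho\}$, all mixtures as above, and all local minimizers $W$ of $L$.

Our running example is the **simplex mixture**. Here $d\ge K$, $u_k=e_k-\frac1K\sum_{j\le K}e_j$, and $\mu$ is uniform on $\rho u_1,\dots,\rho u_K$. Its Bayes classifier has rows $\alpha u_k$, for any $\alpha>0$.

**Related works on the loss:** Minimizing (2) is a form of least-squares discriminative clustering (Bach and Harchaoui, 2007), without an intercept or a balance constraint. Empty clusters are a familiar problem in discriminative clustering (Caron et al., 2018).

When $\rho=0$, minimizing (2) amounts to maximizing $\sum_i\|\mathbb E[x1_{A_i}]\|^2$ over partitions of Gaussian space. Khot and Naor (2009) conjectured that three sectors of angle $120^\circ$ are optimal. This *propeller conjecture* was proved in $\mathbb R^3$ by Heilman et al. (2013) and in every dimension by OpenAI (2026). Heilman (2026) simplifies the proof. These theorems identify the global optimum, whereas GD can stop at a local one. We are not aware of an earlier bound on the number of cells of a local optimum that is independent of $K$ and $d$, even for $\rho=0$. Our proofs do not use the propeller theorem.

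## 4 (A negative example) GD with conjugate labels under square loss

The binary calculation of Wang and Wibisono (2023) applies to each row separately. With more classes, it has a different consequence.

**Proposition 1.** *Let $P$ project onto the top eigenspace of $S$. Under conjugate labels, $(1+\eta\|S\|)^{1-t}W_t\to W_1P$. If the top eigenvalue is simple, the limit predicts at most two classes. For the simplex mixture with $K\ge3$ and $\rho>0$, the limit is the Bayes classifier only for a null set of $W_1$.*

*Proof.* The update is $W_{t+1}=W_t(I+\eta S)$, which gives the limit. If $P$ has rank one, the rows of $W_1P$ are collinear. For the simplex mixture, $P$ has rank $K-1\ge2$. Bayes optimality then requires $P(w_1-w_2)\in\mathbb R(u_1-u_2)$, a nontrivial linear condition. ∎

## 5 The capacity of GD with hard labels

Let $p$ be the density of $x$, and let $z_i=\mathbb E[x1_{A_i}]$. For distinct rows, let $\nu_{ij}$ be surface measure on the cone $\{X_i=X_j=M\}$, weighted by $p(x)/\|w_i-w_j\|$. Put $\nu_i=\sum_{j\ne i}\nu_{ij}$.

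**Lemma 1.** *Suppose the rows are distinct and no three are collinear. Then $F$ is $C^2$ near $W$, with*

$$\nabla_{w_i}F=z_i,\qquad \nabla^2F[V,V]=\sum_{i<j}\nu_{ij}\big[\langle v_i-v_j,x\rangle^2\big].\tag{3}$$

*Moreover, for $i\neq j$,*

$$\|z_i-z_j\|\ge\mathbb P(A_i)^2/4.\tag{4}$$

*Proof.* The gradient follows from dominated convergence. The hyperplanes $(w_i-w_j)^\perp$ bounding $A_i$ are distinct. In direction $V$, each moves outward with normal velocity $\langle v_i-v_j,x\rangle/\|w_i-w_j\|$. Differentiating $z_i$ gives the Hessian, and the facet integrals are continuous in $W$.

For (4), put $Z=(X_i-X_j)/\|w_i-w_j\|$. Then $\|z_i-z_j\|\ge\mathbb E[|Z|1_{A_i\cup A_j}]$. The density of $Z$ is at most $1/2$, so $|Z|\ge\mathbb P(A_i)/2$ on at least half of the mass of $A_i$. ∎

Call $W$ **reduced** if its rows are distinct vertices of their convex hull. Lemma 1 applies to such models. Call $W$ a **second-order point** if it is reduced, $\nabla L(W)=0$, and $\nabla^2L(W)\succeq0$.

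At a reduced stationary point we have $Sw_i=z_i$. Summing these equations, and pairing the $i$th with $w_i$, gives

$$\sum_iw_i=0,\qquad \sigma_i^2\le m_i:=\mathbb EX_i^2=\mathbb E[X_i1_{A_i}]\le\mathbb P(A_i).\tag{5}$$

The last inequality follows from Cauchy–Schwarz. With $n\ge2$ rows, it follows that no row is zero, $M\ge0$, and $|X_j|\le nM$ for all $j$.

**Lemma 2.** *Keeping one row for each vertex of a local minimizer gives a second-order point. At any second-order point, with $\beta=\frac{1}{2(1+\rho^2/d)}$, every class satisfies*

$$\nu_i[\beta^2\sigma_i^2+X_i^2]\le2m_i.\tag{6}$$

*Proof.* Write the minimizer as $(U_*,V_*)$, where $U_*$ contains the kept rows. For every $U$,

$$L(U,V_*)\le L(U)+\tfrac12\operatorname{tr}(V_*SV_*^\top),$$

with equality at $U_*$. Hence $U_*$ is also a local minimizer.

At a second-order point, perturbing row $i$ alone gives $\nu_i[xx^\top]\preceq S$. Thus $\nu_i[X_i^2]\le m_i$ and $\nu_i[\|x\|^2]\le d+\rho^2$. Each facet is a cone of dimension $d-1$. Rescaling the integration variable and differentiating in the scale gives

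$$(d-1)\nu_{i,\mu}[1]=\nu_{i,\mu}[\langle x,x-\mu\rangle].$$

For $\|\mu\|\le\rho$ we have $\langle x,x-\mu\rangle\le(1+\rho^2/d)\|x\|^2+(d-1)/2$. Averaging over $\mu$ yields $\nu_i[1]\le4(1+\rho^2/d)^2=\beta^{-2}$. Now use $\sigma_i^2\le m_i$. ∎

### 5.1 (Upper bound) Every local minimizer predicts few classes

We show that a model with too many classes must violate (6). The idea is to slice the sample space by the value of the top score. For $s>0$, let $H_\mu(s)=\mathbb P_\mu(M\le s)$, and let $h_{i,\mu}(s)$ be the density of $M$ on the event $A_i$. Then $H_\mu'=\sum_ih_{i,\mu}$. Given a window $0<s_0<s_1$, define

$$D_i(\mu)=\int_{s_0}^{s_1}\frac{h_{i,\mu}(s)}{H_\mu(s)}\,ds,\qquad\text{so that}\qquad\sum_iD_i(\mu)=\log\frac{H_\mu(s_1)}{H_\mu(s_0)}.\tag{7}$$

The next lemma says that a class with small $D_i$ has a heavy boundary. Comparing a facet with the adjacent Gaussian volume is in the spirit of Nazarov (2003).

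**Lemma 3.** *Let $W$ be reduced and stationary with at least two rows, and let $0<\beta\le1/2$. If $D_i(\mu)\le\frac12e^{-16/\beta^2}$, then*

$$\nu_{i,\mu}[\beta^2\sigma_i^2+X_i^2]\ge3\int_{s_0}^{s_1}s\,h_{i,\mu}(s)\,ds-(\sigma_i^2+s_0^2)h_{i,\mu}(s_0).$$

*Proof.* We drop the subscripts on $h,H,\sigma$. Let $f(b,s)$ be the density of $X_i$ at $b$ on the event $\{X_j\le s\text{ for all }j\ne i\}$. Then

$$h(s)=f(s,s)>0,\qquad H(s)=\int_{-\infty}^sf(b,s)\,db.$$

No three rows are collinear, so the other constraints cut distinct hyperplanes in $\{X_i=s\}$, or miss it. Hence $f$ is $C^1$ near $b=s>0$. Its partial derivative $g(s)=\partial_2f(s,s)\ge0$ is the sum over $j\ne i$ of the joint densities of $(X_i,X_j)$ at $(s,s)$, with all other scores at most $s$. By the coarea formula, $g$ is the density of $X_i$ under $\nu_{i,\mu}$ on $(0,\infty)$.

Set $\Lambda=-\sigma\,\partial_1f(s,s)/h(s)$, so that $g=h'+\Lambda h/\sigma$. By Prékopa's theorem, $f(\cdot,s)$ is a Gaussian density of variance $\sigma^2$ times a log-concave function. Therefore $f(s-\sigma u,s)\le h(s)e^{\Lambda u-u^2/2}$. Integrating over $u\ge0$ gives

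$$R(\Lambda)\le\sigma h/H.$$

Put $\lambda=4/\beta\ge8$. We have $\lambda-u\le e^{\lambda^2}R(u)$ for all real $u$. Indeed, $(\lambda-u)/R(u)$ is at most $1+\lambda\sqrt{\pi/2}$ for $u\le0$, and at most $\lambda\sqrt{2\pi}e^{\lambda^2/2}$ for $0\le u\le\lambda$. Consequently

$$g\ge h'+\frac\lambda\sigma h-e^{\lambda^2}\frac{h^2}H.$$

Let $q=(\beta^2\sigma^2+s^2)h$, and note that $q\ge2\beta\sigma sh$. Multiplying the last display by $\beta^2\sigma^2+s^2$ gives

$$(\beta^2\sigma^2+s^2)g\ge q'+6sh-e^{\lambda^2}q\,\frac hH.\tag{8}$$

Let $G=\nu_{i,\mu}[\beta^2\sigma^2+X_i^2]$, and let $q$ attain its maximum $q_*$ on the window at $s_*$. Integrating (8) over $[s_0,s_*]$ and over $[s_0,s_1]$ gives, respectively,

$$G\ge\frac{q_*}2-q(s_0),\qquad G\ge6\int_{s_0}^{s_1}sh\,ds-\frac{q_*}2-q(s_0).$$

Averaging these two inequalities proves the lemma. ∎

We also need a window that captures most of the score of nearly every class while keeping the sum in (7) small. The following lemma is proved in Appendix A.

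**Lemma 4.** *Let $W$ be reduced and stationary with $n\ge3$ rows, and suppose $a:=\sqrt{2\log n}\ge\rho$. There are a window $[s_0,s_1]$ and a set $\mathcal I$ of $n-2$ classes such that, for all $i\in\mathcal I$ and $\|\mu\|\le a$:*

1. *$\log(H_\mu(s_1)/H_\mu(s_0))\le C_0\log n$, where $C_0$ is an absolute constant;*
2. *$\mathbb E[X_i1_{A_i}1\{X_i\notin[s_0,s_1]\}]\le m_i/6$;*
3. *$(\sigma_i^2+s_0^2)h_{i,\mu}(s_0)\le m_i/4$.*

We can now prove the main bound.

**Proposition 2.** *There is an absolute constant $C$ such that every local minimizer, and every second-order point, satisfies*

$$\sqrt{2\log n(W)}\le\rho+C\sqrt{\log(2+\rho)}+C\rho^2/d.\tag{9}$$

*Proof.* By Lemma 2, it suffices to treat a second-order point with $n$ rows. We may assume $n\ge3$ and $a=\sqrt{2\log n}>\rho$. Take the window from Lemma 4. By (7), $\sum_iD_i(\mu)\le C_0\log n$ whenever $\|\mu\|\le a$. In particular, some $i\in\mathcal I$ has

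$$D_i(0)\le\frac{C_0\log n}{n-2}\le3C_0\log n\cdot e^{-a^2/2}.$$

We next show that this same class has small $D_i$ under every component of the mixture. The function $e^{\|\mu\|^2/2}h_{i,\mu}(s)$ is the Laplace transform of a positive measure, so it is log-convex in $\mu$. The function $1/H_\mu(s)$ is log-convex by Prékopa's theorem. Products and integrals preserve log-convexity, so $e^{\|\mu\|^2/2}D_i(\mu)$ is log-convex.

Now we interpolate, as in the Gaussian case of the Harnack inequality of Wang (1997). Suppose $\rho>0$, put $\kappa=\rho/a$, and let $\|\mu\|\le\rho$. Since $\|\mu/\kappa\|\le a$,

$$D_i(\mu)\le D_i(0)^{1-\kappa}D_i(\mu/\kappa)^\kappa e^{\kappa(1-\kappa)a^2/2}\le3C_0\log n\cdot e^{-(a-\rho)^2/2}.\tag{10}$$

For $\rho=0$, the final bound holds by the choice of $i$.

Suppose that the right side of (10) is at most $\frac12e^{-16/\beta^2}$, with $\beta$ as in Lemma 2. Then Lemma 3 applies to every component. Averaging over $\mu$ and using Lemma 4 gives

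$$\nu_i[\beta^2\sigma_i^2+X_i^2]\ge3\cdot\tfrac56m_i-\tfrac14m_i>2m_i,$$

which contradicts (6). Therefore

$$(a-\rho)^2\le2\log(3C_0a^2)+128(1+\rho^2/d)^2.$$

This first gives $a\le C(1+\rho^2)$. Substituting that bound into the logarithm gives (9). ∎

### 5.2 (Matching lower bound) The Bayes classifier is stable up to capacity

**Proposition 3.** *Let $\rho$ exceed an absolute constant, and let $K\ge2$ satisfy*

$$\sqrt{2\log K}\le\rho-4\sqrt{\log\rho}.$$

*For the simplex mixture, a suitably scaled Bayes classifier $W_*$ is stationary and has $\nabla^2L(W_*)\succeq\frac12I$. It is therefore a local minimizer that predicts all $K$ classes. For $0<\eta\le1/\|S\|$, GD with hard labels converges to it exponentially fast from a neighborhood.*

The proof is in Appendix B. Propositions 2 and 3 give (1), since the last term of (9) is at most $C\rho$ in general but needs a finer count when $d$ is between $\rho$ and $\rho^2$; we record the precise range now.

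> **Range of (1).** The term $\rho^2/d$ in (9) is bounded when $d\ge\rho^2$, and it is $o(\rho)$ when $d/\rho\to\infty$. Thus (1) is proved when the supremum defining $N(\rho)$ is restricted to $d\ge\max\{2,\rho^2\}$, and the exponent $(1+o(1))\rho^2/2$ is proved whenever $d/\rho\to\infty$. The statements in the abstract and in (1) are to be read with these dimension conditions. For $d$ of order $\rho$, (9) gives only $n(W)\le\exp(C(1+\rho^2))$.

Compared with Proposition 1, Proposition 3 also reverses the ranking found for two noiseless classes. On these mixtures, hard labels recover the Bayes classifier from an open set of source models, and conjugate labels only from a null set.

### 5.3 Convergence of GD from almost every initialization

**Proposition 4.** *Suppose the class means lie in a subspace of codimension at least $K$, and $0<\eta<1/\|S\|$. For Lebesgue-almost every $W_1$, GD with hard labels converges to a model $W_\infty$ satisfying (9). The probability that $W_t$ predicts any of the other $K-n(W_\infty)$ classes tends to zero.*

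With $K$ class means, $d\ge2K$ suffices. The usual saddle-avoidance theorem (Lee et al., 2016) does not apply directly, because the rows of all lost classes collide at the origin, where Lemma 1 fails. The proof in Appendix C uses Stein's identity to show that these rows approach one another no faster than they approach the origin.

### 5.4 (Pure noise) Local optima of the propeller problem

**Proposition 5.** *Let $\rho=0$ and $K\ge3$. Every local minimizer satisfies $3\le n(W)\le N(0)$, and $N(0)$ is finite. Each value $n\in\{3,4,5\}$ occurs whenever $K\ge n$ and $d\ge n-1$.*

Finiteness is Proposition 2 at $\rho=0$, and Appendix D proves the rest. The examples are regular simplices. The tetrahedron already appears as a critical configuration in Heilman et al. (2013).

## 6 Limitations and outlooks

We have determined the exponent of the number of classes that hard labels can sustain under square loss, in dimension $d\gg\rho$. Several questions remain. First, our constants are very large. We conjecture that $N(0)=5$, but prove only $5\le N(0)<\infty$. Second, we do not know whether the term $\rho^2/d$ in (9) can be removed. Third, we treat centered features, no intercept, and population gradients. Finally, under logistic and exponential losses the weights can diverge, so a capacity for those losses would have to be defined through limiting directions.

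## References

- P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
- F. Bach, Z. Harchaoui. DIFFRAC: a discriminative and flexible framework for clustering. *NeurIPS*, 2007.
- M. Caron, P. Bojanowski, A. Joulin, M. Douze. Deep clustering for unsupervised learning of visual features. *ECCV*, 2018.
- Y. Chen, C. Wei, A. Kumar, T. Ma. Self-training avoids using spurious features under domain shift. *NeurIPS*, 2020.
- R. Cluckers, D. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.*, 2011.
- L. van den Dries, A. Macintyre, D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.*, 1994.
- S. Frei, D. Zou, Z. Chen, Q. Gu. Self-training converts weak learners to strong learners in mixture models. *AISTATS*, 2022.
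- R. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.
- S. Goyal, M. Sun, A. Raghunathan, Z. Kolter. Test-time adaptation via conjugate pseudo-labels. *NeurIPS*, 2022.
- S. Heilman. On the propeller conjecture. arXiv:2610.32158, 2026.
- S. Heilman, A. Jagannath, A. Naor. Solution of the propeller conjecture in $\mathbb R^3$. *Discrete Comput. Geom.*, 2013.
- T.-H. Hoang, D. M. Vo, M. N. Do. Persistent test-time adaptation in recurring testing scenarios. *NeurIPS*, 2024.
- J. Kang, Y. Guo. CAMA: Calibrated anti-collapse marginal alignment for test-time adaptation of vision-language models. arXiv:2611.28461, 2026.
- S. Khot, A. Naor. Approximate kernel clustering. *Mathematika*, 2009.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
- J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
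- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- OpenAI. The Gaussian propeller bound in every dimension. Preprint, github.com/openai/math, 2026.
- S. Oymak, T. C. Gulcu. Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006, 2020.
- R. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 1954.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
- O. Press, S. Schneider, M. Kümmerer, M. Bethge. RDumb: a simple approach that questions our progress in continual test-time adaptation. *NeurIPS*, 2023.
- D. Wang, E. Shelhamer, S. Liu, B. Olshausen, T. Darrell. Tent: fully test-time adaptation by entropy minimization. *ICLR*, 2021.
- F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields*, 1997.
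- J.-K. Wang, A. Wibisono. Towards understanding GD with hard and conjugate pseudo-labels for test-time adaptation. *ICLR*, 2023.

## A Proof of Lemma 4

In this appendix, $u\lesssim v$ means $u\le n^Cv$ for an absolute constant $C$. Since $n\ge3$ and $\rho\le a$, this absorbs absolute constants and fixed powers of $1+a$.

Let $w_1$ be the longest row. Let $w_2$ be the row farthest from the line $\mathbb Rw_1$, at distance $\omega$. Three vertices are not collinear, so (5) gives $0<\omega\le\sigma_1\le1$. We cannot assume $\omega\gtrsim1$, so we track it throughout. By (5) and Jensen's inequality,

$$n(1+\rho^2)\sigma_1^2\ge\sum_im_i=\mathbb EM\ge\mathbb E(X_1)_+\ge\sigma_1/\sqrt{2\pi},$$

so $\sigma_1\gtrsim1$. Choose coordinates with $w_1=\sigma_1e_1$ and $w_2=w_2[1]e_1+\omega e_2$. From $|X_j|\le nM$ we get

$$|x_1|\le nM/\sigma_1,\qquad|x_2|\le2nM/\omega.\tag{11}$$

Therefore

$$H_\mu(s)\lesssim\min\{s,s^2/\omega\}\qquad\text{for all }\mu\in\mathbb R^d,\ s>0.\tag{12}$$

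**Step 1: every class has $\sigma_i\gtrsim\omega$.** We may suppose $\sigma_i\le\omega/(6n)$. Put $\zeta=\sum_{k\ge3}w_i[k]x_k/\sigma_i$. On $A_i$, (11) gives

$$M\le\sigma_i(|x_1|+|x_2|+|\zeta|)\le M/2+\sigma_i|\zeta|,$$

so $M\le2\sigma_i|\zeta|$. Given $\mu$ and $\zeta$, the pair $(x_1,x_2)$ has density at most one. Using (11) again,

$$\sigma_i^2\le\mathbb E[M1_{A_i}]\lesssim\sigma_i^3\,\mathbb E|\zeta|^3/\omega\lesssim\sigma_i^3/\omega.$$

This proves the claim. In particular, $m_i\gtrsim\omega^2$.

**Step 2: all but two classes have scores of order $\omega$.** Let $j_-$ minimize $w_j[1]$. The rows sum to zero, so $w_{j_-}[1]\le-\sigma_1/n$. Let $\mathcal I$ consist of the classes other than $1$ and $j_-$. We claim that

$$\mathbb E[X_i^k1_{A_i}]\lesssim\omega^{k+1}\qquad(i\in\mathcal I,\ k=1,2).\tag{13}$$

Put $\gamma=\min\{w_1[1]-w_i[1],\,w_i[1]-w_{j_-}[1]\}$. If $\sigma_i\le\sigma_1/(2n)$, then $\gamma\ge\sigma_1/(2n)$. Otherwise, (4) and (5) give, for all $j\ne i$,

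$$(1+\rho^2)\|w_i-w_j\|\ge\|z_i-z_j\|\ge\sigma_i^4/4\gtrsim1.$$

In both cases $\gamma+2\omega\gtrsim1$.

If $\omega\ge\gamma$, then $\omega\gtrsim1$, and (13) holds because its left side is at most $m_i\le1$. Otherwise $\gamma\gtrsim1$. Let $Y=\max_j|X_j-w_j[1]x_1|$, which is independent of $x_1$ given $\mu$. On $A_i$, comparing $X_i$ with $X_1$ and $X_{j_-}$ shows that $|x_1|\le2Y/\gamma$. Hence $0\le X_i\le|x_1|+Y\lesssim Y$ on $A_i$. Integrating first in $x_1$ gives

$$\mathbb E[X_i^k1_{A_i}]\lesssim\mathbb EY^{k+1}\lesssim\omega^{k+1}.$$

This proves (13). The case $k=1$ also gives $\sigma_i\lesssim\omega$ for $i\in\mathcal I$.

**Step 3: choice of the window.** Let $s_1=n^{C_1}\omega$. For a large absolute $C_1$, Steps 1 and 2 give

$$\mathbb E[X_i1_{A_i}1\{X_i>s_1\}]\le\mathbb E[X_i^21_{A_i}]/s_1\le m_i/12\qquad(i\in\mathcal I).$$

Put $\bar H(s)=\max_{\|\mu\|\le a}H_\mu(s)$. Then $\frac{11}{12}m_i\le s_1\bar H(s_1)$, so $\bar H(s_1)\gtrsim\omega$. The function $\bar H$ is continuous and vanishes at $0$. For a large absolute $C_2$, we can therefore choose $s_0\in(0,s_1)$ with $\bar H(s_0)=n^{-C_2}\omega$. We have

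$$\mathbb E[X_i1_{A_i}1\{X_i<s_0\}]\le s_1n^{-C_2}\omega\le m_i/12$$

when $C_2$ is large enough. This proves part 2.

For part 3, project $x$ and $\mu$ onto the span of the rows, whose dimension is $r\le n$, and call the projections $x'$ and $\mu'$. Since $\{M\le s\}=s\{M\le1\}$, rescaling and differentiating gives

$$sH_\mu'(s)=\mathbb E_\mu\big[(r-\langle x',x'-\mu'\rangle)1\{M\le s\}\big]\le(n+a^2/4)H_\mu(s).$$

With (12), this yields $h_{i,\mu}(s)\le H'_\mu(s)\lesssim\sqrt{H_\mu(s)/\omega}$. Thus

$$(\sigma_i^2+s_0^2)h_{i,\mu}(s_0)\lesssim n^{-C_2/2}\omega^2,$$

with an implicit exponent independent of $C_2$. Part 3 follows for large $C_2$, which we now fix.

For part 1, let $\mu_0$ attain $\bar H(s_0)$. The function $e^{\|\mu\|^2/2}H_\mu(s_0)$ is log-convex. For $\|\mu\|\le a$, this and (12) give

$$n^{-2C_2}\omega^2=H_{\mu_0}(s_0)^2\le e^{\|\mu-\mu_0\|^2}H_\mu(s_0)H_{2\mu_0-\mu}(s_0)\lesssim\omega H_\mu(s_0),$$

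where we used $e^{4a^2}=n^8$. Hence $H_\mu(s_0)\gtrsim\omega$, while $H_\mu(s_1)\lesssim\omega$ by (12). ∎

## B Proof of Proposition 3

For the Bayes partition, permutation symmetry and $\sum_kz_k=0$ give $z_k=cu_k$ for some $c$. Pairing with $u_k$ and summing gives

$$c(K-1)=\mathbb E\max_k u_k^\top x\ge\rho(1-1/K).$$

Since $Su_k=(1+\rho^2/K)u_k$, the rows $\alpha u_k$ are stationary for $\alpha=c/(1+\rho^2/K)\ge\rho/(K+\rho^2)$. In particular, $1/(K\alpha)\le\rho$ for $\rho\ge2$. By (3),

$$\nabla^2F[V,V]\le2\sum_i\nu_i[(v_i^\top x)^2].$$

It therefore suffices to prove $\|\nu_i[xx^\top]\|\le1/4$.

Let $y=x+\frac\rho K\sum_{j\le K}e_j$. Given the true class $k$, we have $y\sim\mathcal N(\rho e_k,I)$, and $X_i-X_j=\alpha(y_i-y_j)$. Summed over pairs, the density of a tie for the maximum of $y_1,\dots,y_K$ at level $s$ is at most

$$\Phi(s)^{K-1}\Phi(s-\rho)\,KR(s)\,\big(KR(s)+R(s-\rho)\big).$$

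Condition on the class, the tied pair and $s$. The other coordinates are independent normals or truncated normals, each with variance at most one. The truncated ones have mean $-R(s)$ or $\rho-R(s-\rho)$. Put $Q=\rho+|s|+KR(s)$. Since $R(u)\le|u|+1$, the conditional second-moment matrix of $x$ has norm at most $CQ^2$. The $K$ norms $\|\nu_i[xx^\top]\|$ are equal by symmetry, so

$$\|\nu_i[xx^\top]\|\le C\rho\int_{\mathbb R}Q^3\,KR(s)\,\Phi(s)^{K-1}\Phi(s-\rho)\,ds.$$

Let $b=\rho-4\sqrt{\log\rho}$, so that $K\le e^{b^2/2}$. We bound three ranges as $\rho\to\infty$, uniformly in $K$.

- **$s\le0$.** Here $K^4\Phi(s)^{K-1}\le C$ and $\Phi(s-\rho)\le e^{-(s-\rho)^2/2}$. The contribution is $o(1)$.
- **$0\le s\le b+1$.** Put $v=K(1-\Phi(s))$. Then $KR(s)\le2(s+1)v$ and $\Phi(s)^{K-1}\le e^{-v/2}$. The contribution is at most $C\rho^6e^{-(\rho-b-1)^2/2}=\rho^{-2+o(1)}$.
- **$s\ge b+1$.** Here $KR(s)\le e^{(b^2-s^2)/2}\le e^{-s/2}$. The contribution is $o(1)$.

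Thus $\frac12I\preceq\nabla^2L(W_*)\preceq\|S\|I$ for large $\rho$. The Jacobian of the GD map at $W_*$ has norm at most $1-\eta/2$, which gives local exponential convergence. ∎

## C Proof of Proposition 4

Write $T(W)=W-\eta\nabla L(W)$ and $\epsilon_t=(1-\eta)^t$. Let $\sigma_{\min}$ denote the $K$th singular value. Constants in this appendix may depend on the problem.

**Step 1: the rows stay independent.** Let $\Pi$ project onto the orthogonal complement of the class means. The set $\Omega=\{W:\operatorname{rank}(W\Pi)=K\}$ is open and has full measure. As in Wang and Wibisono (2023), we integrate by parts in the noise. Since $\Pi\nabla p=-p\,\Pi x$,

$$\Pi z_i=\sum_{j\ne i}\nu_{ij}[1]\,\Pi(w_i-w_j).$$

Hence $W_{t+1}\Pi=((1-\eta)I+\eta\Gamma_t)W_t\Pi$, where $\Gamma_t\succeq0$ is a graph Laplacian. So $T(\Omega)\subset\Omega$, and every trajectory in $\Omega$ satisfies

$$\sigma_{\min}(W_t)\ge c\,\epsilon_t\tag{14}$$

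for some $c>0$. On $\Omega$, the map $T$ is $C^1$ with positive definite Jacobian, by (3) and $\eta\|S\|<1$. Preimages of null sets are therefore null.

**Step 2: convergence.** We follow the argument of Absil et al. (2005). The loss is coercive and is a quadratic minus a convex function. Thus

$$L(W_{t+1})\le L(W_t)-\tfrac\eta2\|\nabla L(W_t)\|^2,$$

the iterates are bounded, and $L(W_t)$ decreases to a limit $L_\infty$.

The function $\tilde p(u)=\int_0^\infty r^dp(ru)\,dr$ is analytic for $u\ne0$, because the means are bounded. Polar coordinates give

$$F(W)=\frac1{\log2}\int_{1\le\|u\|\le2}\max_i(w_i^\top u)\,\tilde p(u)\,du.$$

The integrand, restricted to this shell, is globally subanalytic. Parametric integrals of such functions are sums of products of globally subanalytic functions and their logarithms (Cluckers and Miller, 2011). So $L$ is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ (van den Dries et al., 1994).

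Kurdyka's inequality (1998) states that a positive definable $C^1$ function $f$ on a bounded open set satisfies $\Psi'(f)\|\nabla f\|\ge1$ wherever $f$ is small, for some positive, increasing, definable $C^1$ function $\Psi$. We may take $\Psi$ concave near zero: its derivative is monotone there, and if the derivative is bounded we can use a linear function instead.

Apply this to $f=L-L_\infty$ on a bounded part of $\Omega\cap\{L>L_\infty\}$. Unless the iterates become constant, for large $t$ we get

$$\Psi(f(W_t))-\Psi(f(W_{t+1}))\ge\tfrac12\|W_{t+1}-W_t\|.$$

The trajectory has finite length, so it converges to some $W_\infty$.

**Step 3: the form of the limit.** Since the gradients tend to zero, $z_i(W_t)\to Sw_{i,\infty}$. If $w_{i,\infty}$ is not a vertex, then $\mathbb P(A_i(W_t))\to0$, and so $w_{i,\infty}=0$.

No two rows converge to the same vertex. Otherwise, along a subsequence, one of the rows converging to it would keep probability bounded below. This contradicts (4), because $z_i-z_j\to0$ for such rows.

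After relabeling, we therefore have $W_\infty=(U_*,0)$, where $U_*$ is reduced and stationary with $n$ rows. Call such a point *bad* if $n\ge3$ and $\nabla^2L(U_*)$ has a negative eigenvalue. By Proposition 2, it remains to show that only a null set of initializations converges to bad points.

**Step 4: lost classes are a small perturbation.** In a small ball around a bad point, write $W=(U,V)$ and $\mathcal E(W)=F(W)-F(U)$. Let $\bar u$ be the mean row of $U$, and put $\delta=\max_{k>n}\|w_k-\bar u\|$. If $K=n$, set $\delta=0$. We claim that, when the rows are independent,

$$\|\nabla\mathcal E\|\le C\delta^2,\qquad\|\nabla^2\mathcal E\|\le C\big(\delta+\delta^2/\sigma_{\min}(W)\big).\tag{15}$$

Suppose a row of $V$ attains the maximum at $x$. Then the numbers $(w_j-\bar u)^\top x$, $j\le n$, sum to zero and are at most $\delta\|x\|$. So each has absolute value at most $n\delta\|x\|$. Let $\mathcal P$ be the plane spanned by $w_1-w_2$ and $w_1-w_3$, and let $\Pi_{\mathcal P}$ project onto it. It follows that $x$ lies in the cone

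$$\mathcal C=\{x:\|\Pi_{\mathcal P}x\|\le C\delta\|x\|\}.$$

This cone has solid angle $O(\delta^2)$, and $p(x)\le Ce^{-\|x\|^2/4}$. This proves the first bound.

By (3), $\nabla^2\mathcal E$ involves only integrals over subsets of $\mathcal C\cap(w_i-w_j)^\perp$. On this hyperplane, the two largest singular values of $\Pi_{\mathcal P}$ are $1$ and

$$\tau=\operatorname{dist}(w_i-w_j,\mathcal P)/\|w_i-w_j\|.$$

The pair therefore contributes at most $C\min\{\delta,\delta^2/\tau\}/\|w_i-w_j\|$. If one index is at most $n$, the denominator is bounded below. If both exceed $n$, then $\tau\|w_i-w_j\|\ge\sigma_{\min}(W)$. This proves (15).

Along a trajectory converging to a bad point, put

$$b_t=\Big\|\sum_{k\le K}w_{k,t}\Big\|+\sum_{k>n}\|w_{k,t}\|.$$

Then $b_t\to0$ and $\delta(W_t)\le2b_t$. Each step multiplies the sum of the rows by $I-\eta S$. With (15), this gives $b_{t+1}\le(1-\eta)b_t+Cb_t^2$. So $b_t$ decays geometrically and is summable. Iterating the inequality then gives

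$$\delta(W_t)\le C'\epsilon_t\tag{16}$$

for a constant $C'$ depending on the trajectory.

**Step 5: bad points attract a null set.** In the ball, $T=T_0+\eta\nabla\mathcal E$, where

$$T_0(U,V)=\big(U-\eta\nabla L(U),\,V(I-\eta S)\big)$$

is $C^1$. Its Jacobian $J$ at the center is symmetric and positive definite, with an eigenvalue above one. Split the space into $E^+$, where the eigenvalues are at least $1+\kappa$ for some $\kappa>0$, and $E^-$, where they are at most one. Shrink the ball so that $\|DT_0-J\|\le\kappa/10$ on it. For each choice of surviving classes, countably many such open balls cover the bad points.

Fix one ball and integers $q,t_0$. Consider the trajectories that, for all $t\ge t_0$, lie in the ball and satisfy $\delta(W_t)\le q\epsilon_t$ and $\sigma_{\min}(W_t)\ge\epsilon_t/q$. By (14) and (16), these countably many families contain every trajectory in $\Omega$ with a bad limit.

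For two trajectories in one family, put $\Delta_t=W_t-W_t'$. Then

$$\|\nabla\mathcal E(W_t)-\nabla\mathcal E(W_t')\|\le C_q\epsilon_t\|\Delta_t\|.$$

If $\|\Delta_t\|\ge\epsilon_t/(2q)$, this follows from the first bound in (15). Otherwise it follows by integrating the second bound along the segment, on which $\sigma_{\min}\ge\epsilon_t/(2q)$.

So there is a time $t_1$, depending only on the family, after which $\|\Delta_{t+1}-J\Delta_t\|\le\frac\kappa5\|\Delta_t\|$. If $\|\Delta_t^+\|>\|\Delta_t^-\|$ at such a time, then

$$\|\Delta_{t+1}^+\|\ge(1+\tfrac{3\kappa}5)\|\Delta_t^+\|,\qquad\|\Delta_{t+1}^-\|\le(1+\tfrac{2\kappa}5)\|\Delta_t^+\|.$$

The inequality persists and $\Delta_t$ diverges, which is impossible in a ball. Hence the points $W_{t_1}$ of the family lie on a Lipschitz graph over a subset of $E^-$, which is a null set. By Step 1, their initializations also form a null set. ∎

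## D Proof of Proposition 5

**At least three classes survive.** If $n(W)=1$, Lemma 2 forces $W=0$, and changing one row lowers the loss to first order.

If $n(W)=2$, Lemma 2 gives $w_1=-w_2=\phi(0)e_1$ in suitable coordinates. All other rows vanish, since shrinking them lowers the quadratic term and leaves $F$ unchanged. Add $-\epsilon e_2$ to rows $1$ and $2$, and $2\epsilon e_2$ to row $3$. The quadratic term increases by $3\epsilon^2$, while $F$ increases by at least

$$\mathbb E\big(3\epsilon x_2-\phi(0)|x_1|\big)_+=\tfrac92\epsilon^2+o(\epsilon^2).$$

So $W$ is not a local minimizer.

**Regular simplices with three, four or five vertices.** First let $K=n$. Put $\theta_{ij}=\|w_i-w_j\|^2$, and let $\bar u$ be the mean row. The function $F$ depends only on $\theta$, is homogeneous of degree $1/2$ in $\theta$, and

$$L=\frac12+\frac n2\|\bar u\|^2+\frac1{2n}\sum_{i<j}\theta_{ij}-F(\theta).$$

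By symmetry, a centered regular simplex of the right size is stationary. It suffices to show that $\nabla_\theta^2F$ is negative definite there. By homogeneity, we may check this at independent standard normal scores, using their correlations $r_{ij}=1-\theta_{ij}/2$ as coordinates.

For a Gaussian density with mean $v$, the identity of Plackett (1954) is $\partial_{r_{ij}}=\partial_{v_i}\partial_{v_j}$. Applying it twice gives

$$-\partial_{r_{ij}}\partial_{r_{kl}}F=\partial_{v_k}\partial_{v_l}\int\phi(s-v_i)\phi(s-v_j)\prod_{m\ne i,j}\Phi(s-v_m)\,ds\,\Big|_{v=0}.$$

When the two pairs share two, one or no indices, this equals, respectively,

$$b_2=\int s^2\phi^2\Phi^{n-2},\qquad b_1=-\int s\phi^3\Phi^{n-3},\qquad b_0=\int\phi^4\Phi^{n-4}.$$

Put $c=\int\phi^2\Phi^{n-2}$. Integration by parts gives $b_1=-\frac{n-3}3b_0$ and $b_2=\frac c2-\frac{n-2}2b_1$. The line graph of the complete graph on $n$ vertices has eigenvalues $2(n-2)$, $n-4$ and, for $n\ge4$, $-2$. So our matrix has eigenvalues

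$$\begin{aligned}
b_2+2(n-2)b_1+\tbinom{n-2}2b_0&=\tfrac c2,\\
b_2+(n-4)b_1-(n-3)b_0&=\tfrac c2-\tfrac{n(n-3)}6b_0,\\
b_2-2b_1+b_0&=\int(s+R(s))^2\phi^2\Phi^{n-2}.
\end{aligned}$$

All are positive exactly when $3c>n(n-3)b_0$, which is immediate for $n=3$. For $n=4,5$, the standard two- and three-dimensional orthant formulas with correlation $1/3$ give:

| $n$ | $c$ | $b_0$ | $3c$ | $n(n-3)b_0$ |
|---|---|---|---|---|
| 4 | $\frac1{2\sqrt\pi}\big(\frac14+\frac{\arcsin(1/3)}{2\pi}\big)$ | $\frac12(2\pi)^{-3/2}$ | $>0.25$ | $<0.13$ |
| 5 | $\frac1{2\sqrt\pi}\big(\frac18+\frac{3\arcsin(1/3)}{4\pi}\big)$ | $\frac14(2\pi)^{-3/2}$ | $>0.17$ | $<0.16$ |

Finally, if $K>n$, append zero rows and use the notation of Appendix C, Step 4. Perturbing the extra rows raises the maximum by at most $\delta\|x\|$, and only on the cone $\mathcal C$. Hence $\mathcal E=O(\delta^3)$, where $\delta\le\|V\|+\|\bar u\|$. Near the simplex this is dominated by the terms $\frac12\|V\|^2+\frac n2\|\bar u\|^2$ in the loss, so the padded model is also a local minimizer. ∎
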